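# A Kolmogorov–Szegő formula for the minimax forecast error of high-dimensional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a $p$-dimensional time series can be forecast from $n$ observations when $p/n\to c\in(0,\infty)$ and no sparsity is assumed. Consider autoregressions of order $k$ whose roots have limiting distribution $\mu$, and let $\ell$ be $kc$ times the Poisson integral of $\mu$. The minimax one-step error, relative to the error with known parameters, is shown to be $\exp\{-(2\pi)^{-1}\int_0^{2\pi}\log(1-\ell(\nu))\,d\nu\}$ if $\max\ell<1$, and to be infinite if $\max\ell>1$. One data-driven forecast attains this value. Its error obeys the same formula for general linear processes with finite fourth moments, even if the coefficient matrices do not commute and the autoregression is misspecified. Least squares is not minimax. In the simultaneously diagonalizable model, no positive value of $c$ guarantees a bounded error.

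## 1. Introduction

Random matrix theory describes in detail how high dimensionality distorts the second-order statistics of a time series. Liu, Aue and Paul [9] derived the limiting spectra of symmetrized sample autocovariances for linear processes with simultaneously diagonalizable coefficient matrices, in terms of the eigenvalue distribution of those matrices. Bhattacharjee and Bose [3] removed the diagonalizability condition, Wang, Aue and Paul [22] treated the case $p/n\to0$, and Namdari, Aue and Paul [12] estimated the eigenvalue distribution from data. The study of autocovariances is motivated in [9] by prediction. These works leave open how well such a series can be predicted, and whether the spectrum of the coefficient matrices decides the matter.

Two classical answers do not involve the dynamics. For fixed $p$, fitting an autoregression of order $k$ inflates the forecast error by approximately $1+kp/n$; see Akaike [2] and Lewis and Reinsel [8]. For regression on $kp$ Gaussian covariates with independent observations, the minimax inflation tends to $1/(1-kc)$; see Mourtada [11].

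For dependent observations, Simchowitz et al. [16] and Tu, Frostig and Soltanolkotabi [21] give rates that hold up to constants or logarithms once the sample exceeds a burn-in size. Exact results for $p/n\to c$ are due to Tieplova, Lahiry and Barbier [18] and Lahiry and Tieplova [7]. They require errors independent of the regressors, which excludes autoregressions. Mikusheva and Sølvsten [10] show that feedback from errors to later regressors biases least squares at first order. No exact minimax value for autoregressions appears to be known in this regime.

The value is obtained here. Let $z_1,\ldots,z_{kp}$ be the eigenvalues of the companion matrix and put

$$
\ell(\nu)=\frac1n\sum_{j=1}^{kp}\frac{1-|z_j|^2}{|e^{i\nu}-z_j|^2}. \tag{1.1}
$$

Asymptotically, the smallest inflation of the error that can be guaranteed is

$$
\mathfrak S(\ell)=\exp\Big\{-\frac1{2\pi}\int_0^{2\pi}\log\big(1-\ell(\nu)\big)\,d\nu\Big\}. \tag{1.2}
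$$

The function $\ell$ averages to $kp/n$ and can be read as the number of regressors per observation at frequency $\nu$. The observations have to outnumber the regressors at every frequency separately.

The contributions are as follows: (i) formula (1.2) and the threshold $\max\ell=1$ are established; (ii) a forecast is constructed that attains (1.2) for general linear processes without knowledge of $\ell$; (iii) least squares is shown not to be minimax; (iv) the error is shown to be unbounded, for every $c>0$, already within the model of [9].

Several ingredients have precedents.

- Sums of Poisson kernels describe the variance of transfer function estimates in Ninness, Hjalmarsson and Gustafsson [13].
- Weights of the form $1/(1-\text{leverage})$ are used by Niu et al. [14] to debias inverses of randomly subsampled matrices.
- The rule selecting the weights below is related to the trace equations of [10].
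- The resolvent analysis uses approximate integration by parts [6] and leads to equations of the type studied in [1, 5, 9].
- The lower bound uses chains of weakly excited states, known from Tsiamis and Pappas [20] to be hard to learn, and a trace comparison of Simon [17].

Section 2 contains the main results and Section 3 gives examples. The proof is outlined in Section 4 and carried out in Sections 5–9.

## 2. Main results

Throughout, $k\ge1$ is fixed and $p/n\to c\in(0,\infty)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For a function $f$ on $[0,2\pi]$, let $\langle f\rangle=(2\pi)^{-1}\int f$, let $f_\tau$ be its Fourier coefficients, and let $T_t(f)=(f_{i-j})_{i,j\le t}$.

Consider a real $p$-dimensional linear process and its vector of lags,

$$
X_t=\sum_{j\ge0}A_jZ_{t-j},\qquad W_t=(X_{t-1}^T,\ldots,X_{t-k}^T)^T .
$$

**Assumption 2.1.**

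(a) The entries $Z_{it}$ are i.i.d. with mean zero, variance one and fourth moment at most $M$.

(b) $\sum_j(1+j)\|A_j\|\le M$.

(c) The covariance matrix of $(X_t^T,W_t^T)^T$ is at least $M^{-1}I$.

Denote by $\mathcal P_n(M)$ the class of laws $P$ of such processes. Let $\Gamma_\tau=E[W_{t+\tau}W_t^T]$ and $H(\nu)=\sum_\tau\Gamma_\tau e^{i\tau\nu}$. Let $BW_t$ be the best linear predictor of $X_t$ from $W_t$, with error covariance $\Sigma$. The risk of a forecast $\hat X$ based on $X_1,\ldots,X_n$, and the *leverage profile* of $P$, are

$$
\mathcal R_n(\hat X,P)=\frac1pE\big\|\Sigma^{-1/2}(X_{n+1}-\hat X)\big\|^2,\qquad
\ell_P(\nu)=\frac1n\operatorname{tr}\big[\Gamma_0^{-1}H(\nu)\big].
$$

The infeasible forecast $BW_{n+1}$ has risk one.

The process is an autoregression if $X_t=BW_t+A_0Z_t$. Its *roots* are the eigenvalues of the companion matrix $\mathbf A$. In this case $\Gamma_\tau=\mathbf A^\tau\Gamma_0$ for $\tau\ge0$, so $\ell_P$ is given by (1.1).

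Fix $r<1$ and a probability measure $\mu$ that is invariant under conjugation and has compact support in $\{|z|<r\}$. Put

$$
\ell_\mu(\nu)=kc\int\frac{1-|z|^2}{|e^{i\nu}-z|^2}\,d\mu(z).
$$

Let $\mathcal V_n(\mu,\delta,M)$ consist of the autoregressions in $\mathcal P_n(M)$ whose roots lie in $\{|z|\le r\}$ and have empirical distribution within 1-Wasserstein distance $\delta$ of $\mu$.

**Theorem 2.1.** *With the limit in $n$ read either as an upper or as a lower limit,*

$$
\lim_{\delta\downarrow0}\ \lim_{M\to\infty}\ \lim_{n\to\infty}\ \inf_{\hat X}\ \sup_{P\in\mathcal V_n(\mu,\delta,M)}\mathcal R_n(\hat X,P)=
\begin{cases}\mathfrak S(\ell_\mu),&\max\ell_\mu<1,\\ \infty,&\max\ell_\mu>1.\end{cases}
$$

*The infimum is over all measurable forecasts. The statement remains true if only Gaussian processes are admitted.*

The optimal forecast is defined next. Let $m=n-k-\lceil n^{2/3}\rceil$ and

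$$
\mathbf X=m^{-1/2}[X_{k+1}:\cdots:X_{k+m}],\qquad \mathbf W=m^{-1/2}[W_{k+1}:\cdots:W_{k+m}].
$$

For an $m\times m$ matrix $N$, write $\pi_\tau(N)=m^{-1}\sum_tN_{t+\tau,t}$. For $\lambda>0$ and an even positive function $d$, set $D=T_m(d)$ and

$$
\Pi(d,\lambda)=(D+\lambda^{-1}\mathbf W^T\mathbf W)^{-1},\qquad
\hat B(d,\lambda)=\mathbf XD^{-1}\mathbf W^T(\lambda I+\mathbf WD^{-1}\mathbf W^T)^{-1}.
$$

Put $Q=\lfloor\sqrt{\log n}\rfloor$ and $q=\log Q$. Let $\mathcal D_n$ be the set of even trigonometric polynomials $d$ of degree at most $Q$ with

$$
d_\tau\in Q^{-3}\mathbb Z,\qquad 1/q\le d\le2,\qquad \sum_\tau|\tau d_\tau|\le q .
$$

This set has $n^{o(1)}$ elements and is nonempty for large $n$. The forecast is computed in three steps.

1. Choose $\hat d\in\mathcal D_n$ to minimize $J(d)=\max_{|\tau|\le2Q}|\pi_\tau(\Pi(d,1/Q)-I)|$.
2. Set $\hat B=\hat B(\hat d,1/q)$.
3. Use the Fejér–Riesz theorem to find a real polynomial $\phi(z)=1+\sum_{j=1}^Q\phi_jz^j$ with $|\phi(e^{i\nu})|^2=\hat d(\nu)\exp\{-\langle\log\hat d\rangle\}$, and put

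$$
\hat X^\star=\hat BW_{n+1}-\sum_{j=1}^Q\phi_j\big(X_{n+1-j}-\hat BW_{n+1-j}\big). \tag{2.1}
$$

**Theorem 2.2.** *For all $M$ and $\varepsilon>0$, uniformly over $P\in\mathcal P_n(M)$ with $\max\ell_P\le1-\varepsilon$,*

$$
\frac1p\Big\|E\big[(X_{n+1}-\hat X^\star)(X_{n+1}-\hat X^\star)^T\big]-\mathfrak S(\ell_P)\,\Sigma\Big\|_1\to0 .
$$

*In particular, $\mathcal R_n(\hat X^\star,P)-\mathfrak S(\ell_P)\to0$. Moreover, $\|1-\hat d-\ell_P\|_\infty\to0$ in probability.*

**Remark 2.1.** Let $\ell\ge0$ be continuous and even with $\langle\ell\rangle=kc$. It is a uniform limit of functions $\ell_\mu$, obtained by placing the density $\ell/(kc)$ on circles of radius close to one. The two theorems therefore give the same minimax value and threshold for the class of all $P\in\mathcal P_n(M)$ with $\|\ell_P-\ell\|_\infty\le\delta$.

**Remark 2.2.** The limit $M\to\infty$ removes prior knowledge of the size of the coefficients. It is natural because the loss and the roots are unchanged by a linear change of coordinates, whereas $M$ is not. For fixed $M$ the risk is trivially bounded, and shrinkage can improve on (2.1). No claim is made for $\max\ell_\mu=1$. The sequences $q$ and $Q$ are chosen to simplify the proof and are not recommendations for finite samples.

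The least favorable processes in Theorem 2.1 have strongly nonnormal coefficients when $\Sigma$ is standardized to $I$. The next result shows that unbounded risk does not depend on this feature. Let $A$ be symmetric, with independent centered Gaussian entries of variance $\sigma^2/p$ above the diagonal and $2\sigma^2/p$ on it, conditioned on $\|A\|\le3\sigma$. With independent standard Gaussian innovations, let

$$
X_t=AX_{t-1}-\rho^2X_{t-2}+Z_t,\qquad \sigma\le1/8,\quad 1-\sigma\le\rho<1. \tag{2.2}
$$

All roots have modulus $\rho$. The $A_j$ are polynomials in $A$, and the spectrum of $A$ converges to a semicircle law. Hence (2.2) satisfies Assumption 2.1 of [9].

**Theorem 2.3.** *For every $c>0$ there are $\sigma,\beta,C>0$ such that, for all $\rho$ in (2.2),*

$$
\liminf_{n\to\infty}\ \inf_{\hat X}\ \frac1pE\|X_{n+1}-\hat X\|^2\ge C^{-1}(1-\rho)^{-\beta}.
$$

*The expectation includes $A$, and the forecast may use $\rho$ and the law of $A$.*

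## 3. Examples and applications

### 3.1. The classical formulas

For fixed $\mu$ and $c\to0$, one has $\mathfrak S(\ell_\mu)=1+kc+O(c^2)$, in agreement with [2, 8]. Jensen's inequality gives $\mathfrak S(\ell_\mu)\ge1/(1-kc)$. Equality holds exactly when $\int z^j\,d\mu=0$ for all $j\ge1$, for instance when $\mu$ is rotation invariant. Thus, however close to the unit circle the roots are, they cost nothing beyond the i.i.d. value if their frequencies are evenly spread.

### 3.2. A common persistence parameter

Let $k=1$ and $\mu=\delta_\rho$ with $0<\rho<1$. Then $\max\ell_\mu<1$ if and only if $c<(1-\rho)/(1+\rho)$, and in this range

$$
\mathfrak S(\ell_\mu)=\frac2{a+\sqrt{a^2-4\rho^2}},\qquad a=1+\rho^2-c(1-\rho^2).
$$

At the threshold the minimax risk jumps from $1/\rho$ to infinity. For $\rho=0.9$, the threshold is $19$ observations per series.

**Proposition 3.1.** *Let $X_t=\rho X_{t-1}+Z_t$ be Gaussian, with $0<\rho<1$. For every sufficiently small $c>0$, there is a sequence with $p/n\to c$ along which the risk of the unrestricted least squares forecast of order one has lower limit strictly larger than $\mathfrak S(\ell_{\delta_\rho})$.*

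### 3.3. Simultaneously diagonalizable processes

Conditionally on their coefficients, the real-valued processes of [9] belong to $\mathcal P_n(M)$ for some $M$. Condition (c) follows from $A_0=I$, because $(X_t,\ldots,X_{t-k})$ depends on $(Z_t,\ldots,Z_{t-k})$ through a block triangular matrix with bounded inverse. In the notation of [9], the profile for $k=1$ converges to

$$
\ell(\nu)=c\int\frac{h(\lambda,\nu)}{\langle h(\lambda,\cdot)\rangle}\,dF^{\mathbf A}(\lambda).
$$

If $\max\ell<1$, the risk of (2.1) is therefore an explicit functional of $F^{\mathbf A}$. Optimality within this smaller class is not asserted.

## 4. The structure of the proof

The following description is informal. The Fourier transforms of the data are nearly independent across frequencies, as in [9], and least squares discounts each frequency by one minus its leverage. The weights $1/(1-\ell)$ undo this discount. The precise statement is that $E\,\Pi(1-\ell,\lambda)$ is close to the identity, and Step 1 uses this property to find $\ell$.

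With these weights, the normalized spectral density $f$ of the out-of-sample residuals satisfies

$$
\langle(1-\ell)f\rangle=1 .
$$

The function $f$ depends on the process in a complicated way, but it never has to be computed. The filter in (2.1) has squared gain $\mathfrak S(\ell)(1-\ell)$, so the filtered residual has variance $\mathfrak S(\ell)$.

For the lower bound, scalar autoregressions of a large order $K$ are embedded in a vector autoregression of order $k$. Most equations then carry very little noise. Their coefficients can be given a prior that is diffuse relative to this noise and yet hardly moves the roots. The Bayes risk is bounded below through a Christoffel–Darboux kernel, whose weak limit as $K\to\infty$ is the Poisson integral of $\mu$.

Two standard facts on Toeplitz matrices are used; see [4]. Let $f$ be bounded, and bounded away from zero.

- **(T1)** $\det T_{t+1}(f)/\det T_t(f)$ decreases to $\exp\langle\log f\rangle$.
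- **(T2)** If $f$ is continuous, then $\|T_t(f)^{-1}-T_t(1/f)\|_1=o(t)$.

## 5. Approximating equations for the resolvents

In this section $V_t=(X_t^T,W_t^T)^T=\sum_{j\ge0}\Psi_jZ_{t-j}$ is any linear process with all dimensions at most $Cm$, with $\sum(1+j)\|\Psi_j\|\le C$, and with innovations as in Assumption 2.1(a). Its autocovariances $\Gamma^V_\tau$ satisfy $\sum(1+|\tau|)\|\Gamma_\tau^V\|\le C$. Let $\mathbf V=m^{-1/2}[V_1:\cdots:V_m]$ have blocks $\mathbf X$ and $\mathbf W$.

Let $0<\lambda\le1$, and let $D$ be deterministic and symmetric with $\lambda I\preceq D\preceq2I$. Write $e_m$ for any quantity of the form $C\lambda^{-C}m^{-1/2}\log m$. Define

$$
\mathcal G=\begin{pmatrix}\lambda I&\mathbf W\\-\mathbf W^T&D\end{pmatrix}^{-1}=\begin{pmatrix}R&-S^T\\S&\Pi\end{pmatrix}.
$$

Then $R=(\lambda I+\mathbf WD^{-1}\mathbf W^T)^{-1}$, $\Pi=(D+\lambda^{-1}\mathbf W^T\mathbf W)^{-1}$ and $S=D^{-1}\mathbf W^TR=\lambda^{-1}\Pi\mathbf W^T$. The symmetric part of $\mathcal G^{-1}$ is at least $\lambda I$, so $\|\mathcal G\|\le1/\lambda$.

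Expand $\mathbf V=\sum_\alpha Z_\alpha\mathbf V_\alpha$ over the innovation entries $\alpha=(i,u)$. Let $\mathbf W_\alpha$ be the lower block of $\mathbf V_\alpha$, and write $\partial_\alpha=\partial/\partial Z_\alpha$. Then

$$
\partial_\alpha S=\Pi\mathbf W_\alpha^TR-S\mathbf W_\alpha S,\qquad
\partial_\alpha\Pi=-S\mathbf W_\alpha\Pi-\Pi\mathbf W_\alpha^TS^T. \tag{5.1}
$$

Introduce the positivity preserving linear maps

$$
\eta(N)=\sum_\alpha\mathbf V_\alpha N\mathbf V_\alpha^T=\sum_\tau\pi_\tau(N)\Gamma^V_\tau,\qquad
\zeta(N)=\sum_\alpha\mathbf W_\alpha^TN\mathbf W_\alpha .
$$

Let $\eta_W$ be the lower right block of $\eta$, so that $\eta_W(I)=\Gamma_0$. For symmetric $N$, $\zeta(N)=T_m(m^{-1}\operatorname{tr}[NH])$. Both maps produce matrices of operator norm at most $C\|N\|_1/m$.

**Lemma 5.1.**

(a) *For every $N$, $\|\sum_\alpha\mathbf V_\alpha N\mathbf V_\alpha\|_F\le C\|N\|_F/m$. The same holds with either factor replaced by $\mathbf W_\alpha$.*

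(b) *For deterministic $N$ with $\|N\|\le C$, $\operatorname{Var}(m^{-1}\operatorname{tr}N\mathcal G)\le C\lambda^{-4}/m$. The operator norms of $\eta(\Pi N)-E\eta(\Pi N)$ and $\zeta(R)-E\zeta(R)$ are at most $e_m$ in $L^2$.*

(c) *Let $F$ be a product of a bounded number of factors. Suppose that each factor, up to transposition, is a bounded deterministic matrix, a block of $\mathcal G$, or $\mathbf X$, and that $\mathbf X$ occurs at most twice. Then*

$$
\Big|E\operatorname{tr}(\mathbf V^TF)-\sum_\alpha E\operatorname{tr}(\mathbf V_\alpha^T\partial_\alpha F)\Big|\le me_m .
$$

*Proof.* Let $L_j$ be the $\mathbb Z\times m$ matrix with entries $1\{t=u+j\}$, and let $\mathbf e_i$ denote coordinate vectors. Then $\mathbf V_{(i,u)}=m^{-1/2}\sum_j\Psi_j\mathbf e_i\mathbf e_u^TL_j$. Hence

$$
\sum_\alpha\mathbf V_\alpha N\mathbf V_\alpha=\frac1m\sum_{j,l}\Psi_j(L_jN\Psi_l)^TL_l,
$$

which gives (a). The same representation shows that $v_\alpha=\|\mathbf V_\alpha\|_1$ satisfies $v_\alpha\le Cm^{-1/2}$ and $\sum_\alpha v_\alpha\le Cm^{3/2}$.

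Since $|\partial_\alpha\operatorname{tr}N\mathcal G|\le C\lambda^{-2}v_\alpha$, the Efron–Stein inequality gives the variance bound in (b). The other two bounds follow by summing over $\tau$ with weights $\|\Gamma^V_\tau\|$.

For (c), recall from [19, Theorem 5.1] that independent positive semidefinite $p\times p$ matrices $N_t$ satisfy

$$
E\Big\|\sum N_t\Big\|\le2\Big\|\sum EN_t\Big\|+C\log(2p)\,E\max_t\|N_t\| .
$$

Take $N_t=Z_tZ_t^T$. The fourth moment bound gives $E\max_{t\le m}\|Z_t\|^2\le Cm$. Summability of the $\Psi_j$ then yields $E\|\mathbf X\|^2\le C\log m$.

Fix $\alpha$, and let $f(z)$ be the value of $\operatorname{tr}(\mathbf V_\alpha^TF)$ at $Z_\alpha=z$. Let $x$ be the value of $1+\|\mathbf X\|$ at $z=0$. It is independent of $Z=Z_\alpha$, and $Ex^2\le C\log m$. For $j\le2$,

$$
|f^{(j)}(z)|\le C\lambda^{-C}v_\alpha^{j+1}(x+|z|v_\alpha)^2 .
$$

Furthermore,

$$
E[Zf(Z)-f'(Z)]=E\big[Z\{f(Z)-f(0)-Zf'(0)\}\big]-E[f'(Z)-f'(0)].
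$$

Use Taylor's formula if $|Z|v_\alpha\le1$, and bound each term separately otherwise. In both cases the integrands are at most $C\lambda^{-C}v_\alpha^3x^2(1+|Z|^3)$. Since $\sum_\alpha v_\alpha^3\le Cm^{1/2}$, part (c) follows. ∎

Put $\bar R=ER$, $\bar\Pi=E\Pi$, $Y=\eta_W(\bar\Pi)$ and $\kappa(\nu)=m^{-1}\operatorname{tr}[\bar RH(\nu)]\ge0$. The function $\kappa$ plays the role of the Stieltjes kernel of [9].

**Lemma 5.2.** $\ \|\bar R-(\lambda I+Y)^{-1}\|_1+\|\bar\Pi-(D+T_m(\kappa))^{-1}\|_1\le me_m$.

*Proof.* Test the identity $I=\lambda R+\mathbf WS$ against a deterministic $N$ with $\|N\|\le1$. By (5.1) and Lemma 5.1(a), (c),

$$
E\operatorname{tr}(N\mathbf WS)=E\operatorname{tr}(N\eta_W(\Pi)R)+O(me_m).
$$

By Lemma 5.1(b), $\eta_W(\Pi)$ may be replaced with $Y$. Duality gives $\|(\lambda I+Y)\bar R-I\|_1\le me_m$. In the same way, $I=D\Pi+\mathbf W^TS^T$ gives $\|(D+\zeta(\bar R))\bar\Pi-I\|_1\le me_m$. It remains to multiply by the two inverses, whose norms are at most $1/\lambda$. ∎

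## 6. Proof of Theorem 2.2

Constants may depend on $M,\varepsilon,k,c$. Put $\ell=(n/m)\ell_P$. Since $n/m\to1$, it suffices to prove the theorem with $\ell$ in place of $\ell_P$. After halving $\varepsilon$, one has $\ell\le1-\varepsilon$.

### 6.1. Stability of the equations

In Sections 6.1 and 6.2, assume that $\|D-T_m(1-\ell)\|\le\delta$ and that $\omega=\delta+\lambda+e_m$ is smaller than a suitable constant.

**Lemma 6.1.** $\ \|\kappa-\ell\|_\infty+m^{-1}\|\bar\Pi-I\|_1\le C\omega$.

*Proof.* Let $y_-\le y_+$ be the extreme eigenvalues of $\Gamma_0^{-1/2}(\lambda I+Y)\Gamma_0^{-1/2}$. Note that $y_-\ge\lambda/C$. Lemma 5.2 gives

$$
\ell/y_+-e_m\le\kappa\le\ell/y_-+e_m,\qquad \big\|Y-\eta_W\big((D+T_m(\kappa))^{-1}\big)\big\|\le e_m. \tag{6.1}
$$

Suppose that $x=1/y_->1$. Then $D+T_m(\kappa)\preceq aI$ with $a=1+(1-\varepsilon)(x-1)+\delta+e_m$. Positivity of $\eta_W$ gives $1/x\ge1/a-e_m$. As $a,x\le C/\lambda$, this implies $x\le a+e_m$. Therefore $\varepsilon(x-1)\le\delta+e_m$.

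Suppose next that $x=1/y_+<1$. Then $D+T_m(\kappa)\succeq aI$ with $a=1-(1-\varepsilon)(1-x)-\delta-e_m\in[\varepsilon/2,1]$. Hence $1/x\le1/a+C\lambda+e_m$, which implies $a\le x+C\lambda+e_m$. Therefore $\varepsilon(1-x)\le C\omega$.

It follows that $y_\pm=1+O(\omega)$. The claim is now a consequence of (6.1) and Lemma 5.2. ∎

### 6.2. The residual identity

Put $\hat B=\mathbf XS$, $\Theta=[I:-\hat B]$, $\Theta_0=[I:-B]$ and $\Xi=\mathbf X\Pi$. The block equations for $\mathcal G$ give

$$
\Theta\mathbf V=\Xi D,\qquad \Xi\mathbf W^T=\lambda\hat B, \tag{6.2}
$$

and (5.1) gives

$$
\partial_\alpha\Xi=\Theta\mathbf V_\alpha\Pi-\Xi\mathbf W_\alpha^TS^T,\qquad
\partial_\alpha\hat B=\Theta\mathbf V_\alpha S+\Xi\mathbf W_\alpha^TR. \tag{6.3}
$$

**Lemma 6.2.** *One has $E\|\Theta\|_F^2\le Cm$. For every deterministic $\Omega$ with $\|\Omega\|\le1$,*

$$
E\operatorname{tr}[\Omega\Theta\eta(D)\Theta^T]=\operatorname{tr}(\Omega\Sigma)+O(\omega m).
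$$

*Proof.* Let $a=m+E\|\Theta\|_F^2+E\|\Xi\|_F^2$. Since $E\|\mathbf X\|_F^4\le Cm^2$, both squared norms are at most $C\lambda^{-2}m$ in $L^2$. In the computations below, Lemma 5.1(b) and the Cauchy–Schwarz inequality therefore allow $\Pi$ and $R$ to be replaced by their means inside $\eta$ and $\zeta$, at cost $me_m$. By Lemma 5.1(a), the terms of (6.3) in which $S$ appears explicitly also contribute at most $me_m$.

First, Lemmas 5.1(c) and 6.1 yield

$$
\begin{aligned}
E\operatorname{tr}[\Omega\Xi\mathbf V^T\Theta_0^T]&=E\operatorname{tr}[\Omega\Theta\eta(\Pi)\Theta_0^T]+O(me_m)\\
&=E\operatorname{tr}[\Omega\Theta\eta(I)\Theta_0^T]+O(\omega a).
\end{aligned}
$$

The population normal equations state that $\Theta_0\eta(I)=[\Sigma:0]$. Hence $\Theta\eta(I)\Theta_0^T=\Sigma$, whatever the value of $\hat B$. By (6.2), $\Xi D\Xi^T=\Xi\mathbf V^T\Theta_0^T-\lambda\hat B(\hat B-B)^T$. Consequently,

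$$
E\operatorname{tr}[\Omega\Xi D\Xi^T]=\operatorname{tr}(\Omega\Sigma)+O(\omega a). \tag{6.4}
$$

Second, (6.2) gives $\Xi D^2\Xi^T=\Xi D\mathbf V^T\Theta^T$. Apply Lemma 5.1(c), differentiating both $\Xi$ and $\Theta$, to obtain

$$
E\operatorname{tr}[\Omega\Xi D^2\Xi^T]=E\operatorname{tr}[\Omega\Theta\eta(\Pi D)\Theta^T]-E\operatorname{tr}[\Omega\Xi D\zeta(R)\Xi^T]+O(me_m).
$$

By Lemma 6.1, $D+\zeta(\bar R)=I+O(\omega)$ and $\eta(\bar\Pi D)=\eta(D)+O(\omega)$ in operator norm. Thus

$$
E\operatorname{tr}[\Omega\Xi D\Xi^T]=E\operatorname{tr}[\Omega\Theta\eta(D)\Theta^T]+O(\omega a). \tag{6.5}
$$

Take $\Omega=I$ in (6.4) and (6.5). Since $D\succeq\varepsilon I/2$ and $\eta(D)\succeq\varepsilon I/(2M)$, it follows that $a\le Cm+C\omega a$. Hence $a\le Cm$, and (6.4) and (6.5) prove the lemma. ∎

### 6.3. Selection of the weights

The Fourier coefficients of $\ell$ satisfy $\sum|\tau\ell_\tau|\le C$. For large $n$, truncating and rounding the Fourier series of $1-\ell$ therefore gives $d^0\in\mathcal D_n$ with $\|d^0-(1-\ell)\|_\infty\le C/Q$.

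Take $\lambda=1/Q$, and define $\bar J$ as $J$ with $\bar\Pi$ in place of $\Pi$. Lemma 6.1 gives $\bar J(d^0)\le C/Q$. By Lemma 5.1(b) and a union bound, the event

$$
\mathcal E=\Big\{\max_{d\in\mathcal D_n}|J(d)-\bar J(d)|\le1/Q\Big\}
$$

has probability at least $1-n^{-1+o(1)}$. On this event $\bar J(\hat d)\le C/Q$.

Consider any deterministic $d\in\mathcal D_n$ with $\bar J(d)\le C/Q$, and put $f=d-d^0$. Since $\|\bar\Pi\|\le q$, the expansion $Y=\sum\pi_\tau(\bar\Pi)\Gamma_\tau$ shows that $\|Y-\Gamma_0\|\le Cq/Q$. The two parts of Lemma 5.2 then give, in turn,

$$
\|\kappa-(1-d^0)\|_\infty\le Cq/Q,\qquad \|T_m(1+f)\bar\Pi-I\|_1\le Cmq^2/Q .
$$

For $|\tau|\le Q$, the bound $\sum(1+|j|)|f_j|\le Cq$ yields

$$
\pi_\tau(T_m(f)\bar\Pi)=\sum_jf_j\pi_{\tau-j}(\bar\Pi)+O(Qq^2/m)=f_\tau+O(q/Q).
$$

Hence $|f_\tau|\le Cq^2/Q$. Splitting the Fourier series at $|\tau|=\sqrt Q$ gives $\|f\|_\infty\le Cq^2/\sqrt Q$. Therefore

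$$
\|\hat d-d^0\|_\infty\le Cq^2/\sqrt Q\quad\text{on }\mathcal E. \tag{6.6}
$$

This proves the last assertion of the theorem.

### 6.4. The forecast error

Let $\Theta$ and $\Theta^0$ now correspond to $\hat B(\hat d,1/q)$ and $\hat B(d^0,1/q)$. Both have Frobenius norm at most $\sqrt p+q\|\mathbf X\|_F$. The resolvent identity for $\mathcal G$ and (6.6) give

$$
\|\Theta-\Theta^0\|_F\le Cq^4Q^{-1/2}\|\mathbf X\|_F\quad\text{on }\mathcal E, \tag{6.7}
$$

and $q^4Q^{-1/2}\to0$.

By (2.1), the forecast error is $\Theta U$, where $U=\sum_{j=0}^Q\phi_jV_{n+1-j}$ and $\phi_0=1$. Let $\mathcal F$ be generated by the innovations up to time $n-\lceil n^{2/3}\rceil$. Both $\Theta$ and $\phi$ are $\mathcal F$-measurable, and $\sum|\phi_j|\le CQ$.

Write $U=U'+U''$, where $U''$ collects the innovations in $\mathcal F$. By Assumption 2.1(b), the $L^4$ norm of $\|U''\|$ is at most $CQ^2n^{-1/6}$. Thus $E\|\Theta U''\|^2=o(p)$.

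Let $H_V=\sum\Gamma^V_\tau e^{i\tau\nu}$. Given $\mathcal F$, the vector $U'$ is centered with covariance

$$
\langle|\phi|^2H_V\rangle+o(1)=e^{-\langle\log\hat d\rangle}\eta(T_m(\hat d))+o(1),
$$

with errors in operator norm. This matrix has norm at most $Cq$. On $\mathcal E$ it equals $\mathfrak S(\ell)\eta(T_m(d^0))+o(1)$. The complement of $\mathcal E$ is negligible by the Cauchy–Schwarz inequality. Hence (6.7) and Lemma 6.2 give, uniformly in $\|\Omega\|\le1$,

$$
\begin{aligned}
E[U^T\Theta^T\Omega\Theta U]&=\mathfrak S(\ell)\,E\operatorname{tr}\big[\Omega\Theta^0\eta(T_m(d^0))(\Theta^0)^T\big]+o(p)\\
&=\mathfrak S(\ell)\operatorname{tr}(\Omega\Sigma)+o(p).
\end{aligned}
$$

Duality gives the statement in trace norm. The statement on the risk follows because $\|\Sigma^{-1}\|\le M$. ∎

## 7. Proof of Theorem 2.1

On $\mathcal V_n(\mu,\delta,M)$ one has $\|\ell_P-\ell_\mu\|_\infty\le C\delta+o(1)$, with $C$ independent of $M$. The upper bound thus follows from Theorem 2.2.

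For the lower bound, fix $\delta>0$. Let $\mathcal R_*$ be the limit as $M\to\infty$ of the lower limit in $n$ of the minimax risk over the Gaussian members of the class. It suffices to prove that

$$
\mathcal R_*<\infty\quad\Longrightarrow\quad\ell_\mu\le1\ \text{ and }\ \mathcal R_*\ge\mathfrak S(\ell_\mu). \tag{7.1}
$$

### 7.1. An information bound

**Lemma 7.1.** *Let $\xi$ be a standard Gaussian vector of dimension $O(n^2)$, conditioned on an event of probability at least $1/2$. Given $\xi$, let $(X_t)$ be a Gaussian autoregression in $\mathcal P_n(M)$, with $\Sigma$ fixed and $B(\xi)$ affine in $\xi$. Define the symmetric matrix $\mathcal I_t$ by*

$$
x^T\mathcal I_tx=\sum_{u=1}^t\|\Sigma^{-1/2}(B(x)-B(0))W_u\|^2 .
$$

*If $m/n$ has a finite limit larger than one, then the average risk $\bar{\mathcal R}$ of any forecast satisfies*

$$
\log\bar{\mathcal R}\ge\frac{E\log\det(I+\mathcal I_m)-E\log\det(I+\mathcal I_n)}{p(m-n)}-o(1).
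$$

*Proof.* Let $\mathcal X_t=(X_{1-k},\ldots,X_t)$, and let $I_t$ be the mutual information of $\xi$ and $\mathcal X_t$. The increment $I_{t+1}-I_t$ equals the conditional entropy of $\Sigma^{-1/2}X_{t+1}$ given $\mathcal X_t$, minus $(p/2)\log(2\pi e)$. The mixture process is stationary, so the increments are nonincreasing. Gaussian laws maximize entropy for a given second moment, and hence

$$
\frac p2\log\bar{\mathcal R}\ge I_{n+1}-I_n\ge\frac{I_m-I_n}{m-n}.
$$

It remains to show that $I_t=\frac12E\log\det(I+\mathcal I_t)+O(n^{3/2})$. Let $\mathbb P$ be the law of $(\xi,\mathcal X_t)$. Let $\mathbb P_0$ be the law with the same transitions under which $\xi$ is unconditioned and $W_1\sim N(0,I)$ is independent of $\xi$. The eigenvalues of $\Gamma_0$ are bounded above and below, so $\mathrm{KL}(\mathbb P\|\mathbb P_0)=O(n)$.

Under $\mathbb P_0$ the posterior is $N(\hat\xi,(I+\mathcal I_t)^{-1})$. The logarithm of its ratio to the prior is

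$$
\iota=\tfrac12\log\det(I+\mathcal I_t)+\tfrac12\|\xi\|^2-\tfrac12(\xi-\hat\xi)^T(I+\mathcal I_t)(\xi-\hat\xi).
$$

The difference $I_t-E_{\mathbb P}\iota$ equals $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ minus the divergences of the two marginals, and is therefore $O(n)$. Under $\mathbb P_0$, both quadratic forms are $\chi^2$ with $\dim\xi$ degrees of freedom. Apply the inequality $E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log E_{\mathbb P_0}e^F$ to $\pm n^{-1/2}$ times each centered form. It shows that both have $\mathbb P$-expectation $\dim\xi+O(n^{3/2})$. ∎

### 7.2. The least favorable prior

Fix $\theta>0$, and put $m=\lceil(1+\theta)n\rceil$ and $\gamma=kc/(1+\theta)$. For a large even $b$, let $K=kb$. Choose points $z_1,\ldots,z_K$ in the support of $\mu$, closed under conjugation, whose empirical distribution $\mu_K$ tends to $\mu$ as $b\to\infty$. Set

$$
\chi(z)=\prod_{j=1}^K(1-z_jz)=1-\sum_{j=1}^K\chi_jz^j,\qquad h(\nu)=|\chi(e^{i\nu})|^{-2}.
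$$

Split $X_t$ into $b$ blocks $X_t^{(i)}$ of size $s=\lfloor p/b\rfloor$. The fewer than $b$ remaining coordinates can be filled with independent white noise without affecting any limit, so assume $p=bs$. Let $B^0$ be the coefficient matrix of the recursion

$$
X_t^{(1)}=\sum_{i=1}^b\sum_{j=1}^k\chi_{(i-1)k+j}X_{t-j}^{(i)}+Z_t^{(1)},\qquad X_t^{(i)}=X_{t-k}^{(i-1)}\quad(i\ge2).
$$

Its regressor $W_t^0$ consists of $K$ lags of $s$ independent scalar autoregressions with spectral density $h/(2\pi)$. After a permutation, its companion matrix $\mathbf A^0$ is that of $\chi$ tensored with $I_s$, and

$$
H^0=h\,vv^*\otimes I_s,\qquad v(\nu)=(1,e^{i\nu},\ldots,e^{i(K-1)\nu})^T .
$$

Let $G$ be a $(p-s)\times kp$ matrix of independent $N(0,1/m)$ entries, conditioned on $\|G\|\le C_0$. The constant $C_0$ is chosen so that this event has probability at least $1/2$. For $0<\lambda\le1$ and small $\sigma>0$, consider

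$$
X_t=\left(B^0+\sigma\begin{pmatrix}0\\G\end{pmatrix}\right)W_t+\begin{pmatrix}I_s&0\\0&\sigma\sqrt\lambda\,I_{p-s}\end{pmatrix}Z_t. \tag{7.2}
$$

Outside small disjoint discs around the distinct $z_j$, the resolvent of $\mathbf A^0$ is bounded independently of $s$. For small $\sigma$, this remains true along the segment from $\mathbf A^0$ to the companion matrix $\mathbf A$ of (7.2). Each disc therefore keeps its number of eigenvalues, and Cauchy's formula gives $\|\mathbf A^j\|\le Cr^j$.

The spectral density of (7.2) is bounded below because $\Sigma\succeq\sigma^2\lambda I$. For large $b$ and small $\sigma$, the process thus lies in $\mathcal V_n(\mu,\delta,M)$, with $M$ independent of $n$ and $G$. Subtracting the two recursions also gives $E\|W_t-W_t^0\|^2\le C\sigma^2n$.

Apply Lemma 7.1 with $\xi$ the entries of $\sqrt m\,G$. Let $\mathbf W_{[t]}=m^{-1/2}[W_1:\cdots:W_t]$. Then

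$$
\log\det(I+\mathcal I_t)=(p-s)\log\det\big(I_t+\lambda^{-1}\mathbf W_{[t]}^T\mathbf W_{[t]}\big).
$$

The last log-determinant is $\sqrt{m/\lambda}$-Lipschitz in $\mathbf W_{[t]}$ for the Frobenius norm. Replacing $W$ by $W^0$ changes its expectation by at most $C\sigma n$, with $C$ independent of $\sigma$.

Form $\Pi$ and $\kappa=\kappa_n$ from $W^0$ as in Section 5, with $D=I$. Let $N_\bullet$ denote the lower right block of size $m-n$ of a matrix $N$. By the Schur complement formula, the difference of the log-determinants at $t=m$ and $t=n$ is $-\log\det\Pi_\bullet$. Now

$$
\begin{aligned}
-E\log\det\Pi_\bullet&\ge-\log\det\bar\Pi_\bullet\\
&=\log\frac{\det T_m(1+\kappa_n)}{\det T_n(1+\kappa_n)}+o(n)\\
&\ge(m-n)\langle\log(1+\kappa_n)\rangle+o(n).
\end{aligned}
$$

The first step is Jensen's inequality and the last is (T1). The middle step uses Lemma 5.2 and the fact that both $T_m(1+\kappa_n)^{-1}$ and $\bar\Pi\succeq(I+\lambda^{-1}\zeta(I))^{-1}$ are bounded below. Since $\kappa_n$ does not depend on $\sigma$, letting $\sigma\downarrow0$ gives

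$$
\log\mathcal R_*\ge(1-1/b)\liminf_n\langle\log(1+\kappa_n)\rangle .
$$

The $\kappa_n$ are uniformly bounded and Lipschitz. Choose a subsequence that attains the lower limit and converges uniformly to a function $\kappa$. Put $a=1/(1+\kappa)$. By Lemma 5.2 and (T2), $\|Y-\langle aH^0\rangle\|\to0$. Since $s/m\to\gamma/K$, a second use of Lemma 5.2 gives

$$
1-a=\frac\gamma K\,ah\,\mathcal K,\qquad \mathcal K=v^*\langle wvv^*\rangle^{-1}v,\qquad w=ah+\lambda. \tag{7.3}
$$

In addition,

$$
0<a\le1,\qquad-\langle\log a\rangle\le\frac{\log\mathcal R_*}{1-1/b}. \tag{7.4}
$$

### 7.3. Passage to the Poisson integral

Suppose that $\mathcal R_*<\infty$, so that $-\langle\log a\rangle\le L$ for a constant $L$ independent of $b$. Take $\lambda=5^{-K}$.

**Lemma 7.2.** *As $b\to\infty$, $1-a$ converges weakly in $L^2$ to $\ell_\mu/(1+\theta)$.*

*Proof.* The function $\mathcal K$ is the diagonal of the reproducing kernel of the polynomials of degree less than $K$ in $L^2(w)$. Let $\zeta_1,\ldots,\zeta_K$ be the zeros of the $K$th orthogonal polynomial of $w$. They lie in the open unit disc and, since $w$ is even, are closed under conjugation.

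*Step 1: removal of $\lambda$.* A polynomial $f$ of degree at most $K$ satisfies $\langle|f|^2\rangle\le4^K\exp\langle\log|f|^2\rangle$, as is seen by factoring it. Since $\langle\log h\rangle=0$, Jensen's inequality gives

$$
\langle|f|^2w\rangle\ge e^{-L}4^{-K}\langle|f|^2\rangle .
$$

Hence $K^{-1}\langle\lambda\mathcal K\rangle\le e^L(4/5)^K\to0$. It follows that $ah$ may be replaced by $w$ in the first equation of (7.3), with an error that vanishes in $L^1$.

*Step 2: from the kernel to the zeros.* This argument is from [17]. Let $\mathsf P$ be the projection in $L^2(w)$ onto the polynomials of degree less than $K$, and let $\mathsf U$ be multiplication by $e^{i\nu}$. The $\zeta_i$ are the eigenvalues of $\mathsf{PUP}$ on the range of $\mathsf P$, and $\langle e^{ij\nu}w\mathcal K\rangle=\operatorname{tr}\mathsf P\mathsf U^j\mathsf P$. The contractions $\mathsf P\mathsf U^j\mathsf P$ and $(\mathsf{PUP})^j$ agree on polynomials of degree less than $K-j$. Thus

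$$
\Big|\langle e^{ij\nu}w\mathcal K\rangle-\sum_i\zeta_i^j\Big|\le2j,\qquad j\ge0 .
$$

*Step 3: from the zeros to the roots.* The polynomial $\chi_w(z)=\prod(1-\zeta_iz)$ minimizes $\langle|f|^2w\rangle$ among polynomials of degree at most $K$ with $f(0)=1$. Therefore

$$
\langle|\chi_w|^2ah\rangle\le\langle|\chi|^2w\rangle\le\langle a\rangle+\lambda4^K\le2 .
$$

The function $F=\log|\chi_w/\chi|^2$ has mean zero and satisfies

$$
F=\log(|\chi_w|^2ah)-\log a\le|\chi_w|^2ah-\log a .
$$

The right side is nonnegative, so $\langle|F|\rangle\le4+2L$. For $j\ge1$, the $j$th Fourier coefficient of $F$ is $j^{-1}\sum_i(z_i^j-\zeta_i^j)$. Hence

$$
\Big|\sum_i\zeta_i^j-\sum_iz_i^j\Big|\le j(4+2L).
$$

The three steps show that, for each $j\ge0$,

$$
\langle e^{ij\nu}(1-a)\rangle\to\gamma\int z^j\,d\mu=\frac{\langle e^{ij\nu}\ell_\mu\rangle}{1+\theta}.
$$

As $0\le1-a\le1$, weak convergence follows. ∎

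Lemma 7.2 implies $\ell_\mu\le1+\theta$. The functional $u\mapsto-\langle\log(1-u)\rangle$ is convex and, by Fatou's lemma, lower semicontinuous on $\{0\le u\le1\}\subset L^2$. It is therefore weakly lower semicontinuous, and (7.4) yields

$$
-\Big\langle\log\Big(1-\frac{\ell_\mu}{1+\theta}\Big)\Big\rangle\le\log\mathcal R_* .
$$

Letting $\theta\downarrow0$ proves (7.1). ∎

## 8. The simultaneously diagonalizable case

This section proves Theorem 2.3. Put $\varepsilon=1-\rho$ and $m=\lceil p/\sigma\rceil$, with $\sigma<c$. Let $g_1,\ldots,g_p$ be the eigenvalues of $G_t=\sum_{u=0}^{t-1}X_uX_u^T$.

Apply Lemma 7.1 with $k=2$ and $\xi$ the standardized entries of $A$. The eigenvalues of $\mathcal I_t$ are $\sigma^2(g_i+g_j)/p$ for $i\le j$. With $\Delta_t=E\log\det(I+\sigma^2G_t/p)$, this gives

$$
\tfrac12(p+1)\Delta_t\le E\log\det(I+\mathcal I_t)\le(p+1)\Delta_t. \tag{8.1}
$$

Along an eigenvector of $A$ with eigenvalue $x$, the process has power transfer function

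$$
h(x,\nu)=\big[\{(1+\rho^2)\cos\nu-x\}^2+(1-\rho^2)^2\sin^2\nu\big]^{-1}.
$$

Its variance is $(1+\rho^2)/[(1-\rho^2)\{(1+\rho^2)^2-x^2\}]$, which lies between two absolute multiples of $1/\varepsilon$. The band $|\cos\nu|\le4\sigma$ occupies a fraction at most $4\sigma$ of the circle. One has $h\le2\varepsilon^{-2}$ on the band and $h\le\sigma^{-2}$ outside it.

Write $\Delta_n$ in terms of the $n\times n$ Gram matrix of the observations. Jensen's inequality and (T1) then give

$$
\Delta_n\le n\{8\sigma\log(1/\varepsilon)+C\}+o(n). \tag{8.2}
$$

To bound $\Delta_m$ from below, let $\bar h$ be the average of $h(x,\cdot)$ over the eigenvalues of $A$. It converges boundedly, and uniformly in $\nu$, to the integral of $h$ against the semicircle law. That law has density at most $1/(\pi\sigma)$, so the limit is at most $C/(\sigma\varepsilon)$. Wick's formula and Parseval's identity give, for large $n$,

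$$
E\operatorname{tr}G_m^2\le mp^2E\langle\bar h^2\rangle+Cm^2p/\varepsilon^2\le Cm^2p/\varepsilon^2 .
$$

Also $E\operatorname{tr}G_m\ge mp/(C\varepsilon)$. The constants here are absolute. By the Paley–Zygmund inequality, a uniformly chosen eigenvalue of $G_m$ exceeds $m/(C\varepsilon)$ with probability at least an absolute constant $\beta_0>0$. Therefore

$$
\Delta_m\ge\beta_0p\{\log(1/\varepsilon)-C_\sigma\}. \tag{8.3}
$$

Choose $\sigma\le1/8$ with $8\sigma/c\le\beta_0/4$. Inserting (8.1)–(8.3) into Lemma 7.1 proves the theorem with $\beta=\sigma\beta_0/4$. ∎

## 9. The least squares forecast

This section proves Proposition 3.1. Let $h=|1-\rho e^{i\nu}|^{-2}$. For $x\in(0,1)$, determine the number $\kappa>0$ and the function $u=\kappa h/(1+\kappa h)$ by $\langle u\rangle=x$. Put $g(x)=\exp\langle\log(1+\kappa h)\rangle$.

Let $N_t$ be the projection onto the kernel of $\mathbf X=t^{-1/2}[X_0:\cdots:X_{t-1}]$. The rows of $\sqrt t\,\mathbf X$ are independent $N(0,T_t(h))$. Suppose that $p/t\to x$ and that $F$ is deterministic with $\|F\|_1\le1$. For fixed $\lambda>0$, Theorem 1 of [15] gives

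$$
\operatorname{tr}F\{\lambda(\lambda I+\mathbf X^T\mathbf X)^{-1}-T_t(1+\kappa_\lambda h)^{-1}\}\to0
$$

in probability, where $\lambda\kappa_\lambda+\langle\kappa_\lambda h/(1+\kappa_\lambda h)\rangle=x$. The nonzero singular values of $\mathbf X$ stay away from zero because $x<1$. Letting $\lambda\downarrow0$ therefore yields

$$
\operatorname{tr}F\{N_t-T_t(1+\kappa h)^{-1}\}\to0. \tag{9.1}
$$

By (T1), the last diagonal entry of $N_t$ converges to $1/g(x)$.

Let $\mathrm{RSS}_t$ be the total residual sum of squares. In the equation for series $i$, project out the other series, which are independent of it. Concentration of Gaussian quadratic forms, (9.1) and (T2) give

$$
\frac{E\,\mathrm{RSS}_t}{pt}\to\min_\beta\Big\langle\frac{|1-\beta e^{i\nu}|^2h}{1+\kappa h}\Big\rangle=\frac1{g(x)} .
$$

The equality holds because $h/(1+\kappa h)$ is again the spectrum of a first-order autoregression.

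The increment $\mathrm{RSS}_{t+1}-\mathrm{RSS}_t$ equals the squared forecast error times the last diagonal entry of $N_{t+1}$. It is at most $\|[Z_1:\cdots:Z_{t+1}]\|^2$, so it is uniformly integrable after division by $p$. Average the increments over a window around $p/c$ whose relative length tends to zero slowly. This produces a sequence of sample sizes along which the risk has lower limit at least

$$
1+\frac{cg'(c)}{g(c)}=1+\frac{c^2}{\langle u(1-u)\rangle}=1+c+\frac{1+\rho^2}{1-\rho^2}\,c^2+O(c^3).
$$

On the other hand, expanding (1.2) gives $\mathfrak S(\ell_{\delta_\rho})=1+c+c^2/(1-\rho^2)+O(c^3)$. This is strictly smaller for small $c$. ∎
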